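# Poles of the Likelihood in Linear Mixed Models with More Random Effects than Measurements per Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint selection of fixed and random effects can start from a saturated model in which the number $p_c$ of random effects exceeds the largest cluster size $m$. We determine what then happens to the global maximum of the likelihood. The setting is the Gaussian linear mixed model with an unstructured covariance matrix, $p_c$ composite (fixed and random) effects including an intercept, and $p_f$ further fixed effects. The dimensions are fixed, $m\ge2$, and the $n$ clusters are independent and identically distributed, with covariates having a positive, continuous, light-tailed joint density.

The likelihood is almost surely unbounded for every $n$. With probability tending to one, its supremum at residual standard deviation $\sigma$ has exact order $\sigma^{-N}$ for an explicit integer $N$, and the restricted likelihood is bounded if and only if $(m-1)(p_c-m)\le p_f+1$. Adding $\tau\log\sigma$ to the log-likelihood gives a consistent global maximizer if and only if $\tau\ge N$. Under a constraint $\sigma\ge\sigma_n$, consistency is lost at a sharp threshold for $\log(1/\sigma_n)$. This threshold has order $n\log n$, $n\log\log n$ or $n$ according as $p_c-m$ is one, two or at least three, and we identify the constant in each case.

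Keywords: existence of estimators, linear mixed models, penalized likelihood, random effects, restricted maximum likelihood, unbounded likelihood

## 1 Introduction

Penalized likelihood methods for mixed models begin with a large model and remove effects from it; see, for instance, Bondell et al. (2010). In the CREPE method of Hui, Müller and Welsh (2017), each covariate enters as a fixed effect or as a composite effect, and the penalty is weighted using the maximum likelihood fit of the saturated model. Their theory concerns local maximizers and assumes fewer random effects than measurements per cluster. Their Gaussian simulations, however, include eight random effects in clusters of size five. They report that the then current version of `lme4` would not fit this model, and that they used an older one. This raises a basic question. Does such a likelihood have a maximum, and if not, how much regularization is needed to give it a consistent one?

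The obstacle is not identifiability, which can hold when the covariates differ between clusters. Amestoy et al. (2026) make this point while noting that the estimates are unstable, and Ekvall and Bottai (2025) give conditions for a non-singular information matrix. The classical existence results of Demidenko and Massam (1999), Demidenko (2004) and Grządziel and Michalski (2014) require the response to lie outside the joint column space of the fixed and random effects designs. Here that space contains every response.

With one observation per cluster we have the Hildreth–Houck model, for which Zaman (2002) showed that global maximum likelihood can be inconsistent. Unbounded likelihoods are also familiar from normal mixtures (Kiefer and Wolfowitz (1956)). For mixtures, Tanaka and Takemura (2006) proved that a lower bound $\exp(-n^d)$ on the scale parameters, with $0<d<1$, restores consistency, and Chen et al. (2008) gave sufficient conditions on a penalty. In other structured covariance models, boundedness sets in beyond a threshold sample size (Derksen and Makam (2021)).

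We show that the saturated mixed model has no such sample size. For fixed dimensions and continuously distributed covariates, we then find the exact order of the poles of the likelihood and of the restricted (REML) likelihood in large samples. This yields the weakest logarithmic penalty, and the sharp threshold for a variance floor, under which the global maximizer is consistent. To our knowledge none of these quantities was previously known for mixed models. Our proofs borrow from Chen et al. (2008) the idea of counting the observations near a pole, and from Wald (1949) a compactness argument. The exact count comes from a transversality calculation on a Grassmannian.

## 2 The Saturated Model

For clusters $i=1,\ldots,n$ of sizes $m_i\le m$, let
$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim\mathcal N(0,\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I),$$
with $b_i$ and $\epsilon_i$ independent of each other and of $X_i$. The matrix $X_i$ has $p=p_c+p_f$ columns. The first $p_c$ of them form $Z_i$ and are the composite effects. The parameter is $\Psi=(\beta,\Sigma,\sigma)$, with $\Sigma$ any positive semidefinite matrix and $\sigma>0$.

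Put $e_i=y_i-X_i\beta$ and $V_i=Z_i\Sigma Z_i^T+\sigma^2I$. Up to a constant, the log-likelihood is
$$\ell(\Psi)=-\frac12\sum_{i=1}^nL_i(\Psi),\qquad L_i(\Psi)=\log\det V_i+e_i^TV_i^{-1}e_i .$$
The REML criterion is the maximum over $\beta$ of
$$\ell^*(\Psi)=\ell(\Psi)-\tfrac12\log\det G,\qquad G=\sum_{i=1}^nX_i^TV_i^{-1}X_i .$$

**Lemma 1.** *Suppose that every $Z_i$ has full row rank, and that the row space of $Z_1$ is not contained in that of any other $Z_i$. Then, whatever the responses, there are $\beta$ and $\Sigma$ such that $\ell(\beta,\Sigma,\sigma)=\log(1/\sigma)+O(1)$ as $\sigma\downarrow0$.*

*Proof.* A real vector space is not a finite union of proper subspaces, so some $u\ne0$ lies in the row space of $Z_1$ and in no other. Let $\Sigma$ be the projection onto $u^\perp$, and choose $\beta$ with $e_1=0$. Then $Z_1\Sigma Z_1^T$ has exactly one zero eigenvalue, while $Z_i\Sigma Z_i^T$ is non-singular for $i>1$. ∎

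Several clusters can degenerate at once, and a dimension count suggests how many. If $\Sigma$ has rank $r\ge m$, its range has $r(p_c-r)$ degrees of freedom. Making $Z_i\Sigma Z_i^T$ singular for a cluster of size $m$ uses $r-m+1$ of them. Placing $e_i$ in the range of this matrix is one more condition, and $\beta$ supplies $p-r$ further degrees of freedom for such conditions. Accordingly, for $m\le r\le p_c$, define
$$N_r=\min\left\{\left\lfloor\frac{r(p_c-r)}{r-m+1}\right\rfloor,\ \left\lfloor\frac{(r+1)(p_c-r)+p_f}{r-m+2}\right\rfloor\right\}.\tag{1}$$
These integers are non-increasing in $r$, with $N_r\ge p_c-r$ and $N_{p_c}=0$. We also set
$$N=N_m,\qquad N^*=\max(0,N-p+m)=\max\left\{0,\left\lfloor\frac{(m-1)(p_c-m)-p_f}{2}\right\rfloor\right\}.\tag{2}$$

## 3 Asymptotic Properties

We work under three conditions.

(C1) The clusters are independent and identically distributed, with $1\le m_i\le m$ and $P(m_i=m)>0$. The integers $p_c\ge m\ge2$ and $p_f\ge0$ are fixed.

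(C2) The first column of $Z_i$ is a vector of ones. Given $m_i$, the other entries of $X_i$ have a joint density that is continuous, strictly positive and at most $C\exp(-c\|x\|)$ for some $c,C>0$.

(C3) The responses follow the model at some $\Psi_0=(\beta_0,\Sigma_0,\sigma_0)$ with $\sigma_0>0$.

Condition (C2) allows any non-singular jointly Gaussian design, including serially correlated ones. It excludes covariates other than the intercept that are constant within clusters. In (C3), $\Sigma_0$ may be singular or zero. When $p_c>m$, (C2) implies the hypothesis of Lemma 1 almost surely, so the likelihood is unbounded for every $n$.

The first theorem shows that the dimension count is exact.

**Theorem 1.** *Under (C1)–(C3), with probability tending to one the data are such that, as $\sigma\downarrow0$,*
$$\sup_{\beta,\Sigma}\ell(\beta,\Sigma,\sigma)=N\log(1/\sigma)+O(1),\qquad \sup_{\beta,\Sigma}\ell^*(\beta,\Sigma,\sigma)=N^*\log(1/\sigma)+O(1).$$
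*On the same event, $\ell$ is bounded above if and only if $p_c=m$, and $\ell^*$ is bounded above if and only if $(m-1)(p_c-m)\le p_f+1$.*

Covariates entered as fixed effects only therefore act in opposite directions on the two criteria. They can strengthen the poles of the likelihood, but they weaken and eventually remove those of the restricted likelihood.

Next, let $\mathrm{pen}_n(\beta,\Sigma)\in[0,\infty]$ be a lower semicontinuous selection penalty. It may depend on the data, and it may be identically zero.

**Theorem 2.** *Assume (C1)–(C3) and $\mathrm{pen}_n(\beta_0,\Sigma_0)=o_p(n)$. For fixed $\tau\ge0$, consider the criterion $\ell(\Psi)+\tau\log\sigma-\mathrm{pen}_n(\beta,\Sigma)$.*

*(a) If $\tau\ge N$, a global maximizer exists with probability tending to one, and every global maximizer is consistent for $\Psi_0$.*

*(b) If $\tau<N$ and $\mathrm{pen}_n$ is finite everywhere, the criterion is unbounded above with probability tending to one.*

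*Both statements also hold with $(\ell^*,N^*)$ in place of $(\ell,N)$.*

The coefficient $\tau$ need not grow with $n$. When $N^*=0$, the global REML estimator is consistent without any modification.

The alternative to a penalty is a lower bound on $\sigma$. Its effect depends on the loss of fit incurred by moving to a pole. Let
$$K(\Psi)=\mathrm E\,\mathrm{KL}\{\mathcal N(X_1\beta_0,V_1(\Psi_0))\,\|\,\mathcal N(X_1\beta,V_1(\Psi))\}\in[0,\infty]$$
be the Kullback–Leibler divergence, which is also defined at $\sigma=0$. Put $K_r=\inf\{K(\beta,\Sigma,0):\operatorname{rank}\Sigma\le r\}$. Lemma 5 below shows that $0<K_r<\infty$ for $r\ge m+2$, whereas $K_m=K_{m+1}=\infty$. With $\bar m=\mathrm E(m_1)$, define
$$h_n=\begin{cases}\dfrac{\bar m}{2N_m}\,n\log n, & p_c=m+1,\\[2mm] \dfrac{\bar m}{2N_{m+1}}\,n\log\log n, & p_c=m+2,\\[2mm] n\displaystyle\min_{m+2\le r<p_c}\frac{K_r}{N_r}, & p_c\ge m+3.\end{cases}$$

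**Theorem 3.** *Assume (C1)–(C3) and $p_c>m$, and let $\sigma_n\to0$ be a positive deterministic sequence. With probability tending to one, $\ell$ has a global maximizer subject to $\sigma\ge\sigma_n$. Let $\hat\Psi$ be any such maximizer.*

*(a) If $\limsup\log(1/\sigma_n)/h_n<1$, then $\hat\Psi\to\Psi_0$ in probability.*

*(b) If $\liminf\log(1/\sigma_n)/h_n>1$, then $\hat\sigma\to0$ in probability. If also $p_c\le m+2$, the $m$ largest eigenvalues of $\hat\Sigma$ diverge in probability.*

The three orders have a common origin. At $\sigma=0$ and rank $r$, the quadratic form in $L_i$ has tail index $(r-m+1)/2$. For the largest singular rank, $r=p_c-1$, this index is below, equal to or above one in the three cases. All proofs are in the Supplementary Materials.

## 4 Application to Hierarchical Selection

In terms of $\Sigma$, the CREPE penalty is
$$\mathrm{pen}_n(\beta,\Sigma)=n\lambda\sum_{k=1}^p\tilde w_k\left(\beta_k^2+\mathbb 1_{\{k\le p_c\}}\tilde v_k\Sigma_{kk}^{1/2}\right)^{1/2}.$$
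It does not involve $\sigma$. By Lemma 1, in the Gaussian design of Hui, Müller and Welsh (2017) with $m=5$ and $p_c=8$, there is almost surely no global maximizer of the saturated likelihood, or of the CREPE criterion with finite weights. This does not conflict with their theorems.

Theorem 2 supplies a remedy, which is to add $N\log\sigma$ at both stages. The saturated fit is then consistent. If the true model is hierarchical, the weights attached to its non-zero effects are consequently $O_p(1)$. Provided $\lambda\to0$, the global maximizer of the modified CREPE criterion is consistent as well.

Table 1: Pole orders and floor thresholds for clusters of equal size. The last two rows have the dimensions of the simulations just mentioned, held fixed as $n\to\infty$.

| $m$ | $p_c$ | $p_f$ | $N$ | $N^*$ | $h_n$ |
|---|---|---|---|---|---|
| 2 | 3 | 0 | 1 | 0 | $n\log n$ |
| 2 | 4 | 0 | 3 | 1 | $n\log\log n$ |
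| 5 | 8 | 9 | 13 | 1 | $K_7n/2$ |
| 5 | 8 | 12 | 15 | 0 | $K_7n/2$ |

The constant in the linear regime can be small. Take equal cluster sizes, independent standard normal covariates and $\Sigma_0=0$. Let $\Sigma$ be $\sigma_0^2/(r-m-1)$ times the projection onto $r$ slopes. The inverse Wishart mean, Bartlett's decomposition and Jensen's inequality give
$$K_r\le\frac12\sum_{j=1}^m\log\frac{r-j+1}{r-m-1}\le\frac{m(m+3)}{4(r-m-1)}.$$
Since $N_r\ge p_c-r$, the constant $h_n/n$ is $O(p_c^{-2})$ for given $m$. For $m=2$ and $p_c=13$, taking $r=8$ gives $h_n\le n/10$.

## 5 Discussion

When the random effects outnumber the measurements in every cluster, the model can be identifiable and still have no maximum likelihood estimator. Under (C1)–(C3), the failure is caused by a bounded number of clusters at a time, which is why a penalty with a fixed coefficient removes it.

Theorems 1–3 are large sample results, and we do not give the sample size at which they take effect. Designs with baseline covariates, or with polynomials in irregular visit times, can satisfy Lemma 1 but fall outside (C2), and their exact pole orders remain to be found. So does the floor threshold when $p_c$ grows with $n$.

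## Supplementary Materials

### S1 Notation

Let $W_i=(X_i,y_i)$ and $\bar\beta=(-\beta^T,1)^T$, so that $e_i=W_i\bar\beta$. Regard $\mathbb R^{p_c}\subset\mathbb R^p\subset\mathbb R^{p+1}$ as leading coordinates. In matrix products, a subspace stands for an orthonormal basis of it. Matrix norms are operator norms, and the intercept ensures $\|W_i\|\ge\|Z_i\|\ge1$. For a subspace $H$ of dimension at least $m$, let $d_i(H,u)$ count those of the $m_i$ singular values of $W_iH$ that are at most $u$.

Let $\kappa_1\ge\cdots\ge\kappa_{p_c}$ be the eigenvalues of $\Sigma+\sigma^2I$, and let $R_r$ be the span of the first $r$ vectors of a corresponding eigenbasis. Put $\Lambda=2+\|\beta\|+\kappa_1+1/\kappa_m$. Then
$$\|Z_i\|^{-2}Z_i(\Sigma+\sigma^2I)Z_i^T\preceq V_i\preceq\kappa_1\|Z_i\|^2I.\tag{3}$$

The letters $c,C$ denote positive constants that do not depend on $n$ or $\Psi$. Bounds involving the sample hold on events of probability tending to one, simultaneously for all $\Psi$ with $\sigma>0$. On these events we may assume that $\max_i\|W_i\|\le n$, that $\sum_iX_i^TX_i\succeq I$ and that $|\sum_iL_i(\Psi_0)|\le Cn$.

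A semialgebraic family of sets has finite Vapnik–Chervonenkis dimension (van den Dries (1998), Chapter 5). The relative deviation inequalities (Boucheron et al. (2005), Theorem 5.1) therefore give, with probability tending to one and for all sets $\mathcal A$ in such a family,
$$\tfrac12nP(\mathcal A)-C\log n\le\#\{i:W_i\in\mathcal A\}\le2nP(\mathcal A)+C\log n.\tag{4}$$

### S2 Nearly Singular Clusters

**Lemma 2.** *For every subspace $H\subset\mathbb R^{p+1}$ of dimension $h\ge m$, every integer $d\ge1$ and every $u>0$,*
$$P\{d_1(H,u\|W_1\|)\ge d\}\le Cu^{d(h-m+1)}.$$

*Proof.* Take $u\le1$ and condition on $m_1$. By (C2) and (C3), the non-constant entries of $W_1$ have density at most
$$C\exp(-c\|X_1\|-c\|y_1\|^2/\|X_1\|^2)\le C\exp(-c'\|W_1\|^{1/2}).$$
The event is unchanged if $W_1$ is replaced by $W'=\rho OW_1$, with $\rho$ uniform on $[1,2]$ and $O$ Haar orthogonal, all independent. The whole of $W'$, including its first column, has a density bounded by $C\exp(-c\|W'\|^{1/2})$.

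On the event, consider the $m_1\times d$ matrix of left singular vectors of $W'H$ for its $d$ smallest singular values. By the Cauchy–Binet formula, it has a $d\times d$ minor bounded away from zero. Hence some $d$ rows of $W'H$ lie within $Cu\|W'\|$ of the span of the others. Among matrices with $\|W'\|\le j$, this set has Lebesgue measure at most $Cj^Cu^{d(h-m_1+d)}$. Summing over the shells $j-1<\|W'\|\le j$ proves the claim. ∎

**Lemma 3.** *There is $B>0$ such that the following holds with probability tending to one. For every $R\subset\mathbb R^{p_c}$ of dimension $r\ge m$, and every $H$ of dimension $h$ with $R\subset H\subset\mathbb R^{p+1}$,*
$$(h-m+1)\sum_id_i(H,n^{-B})\le r(p_c-r)+(h-r)(p+1-h).\tag{5}$$
*Consequently:*

*(a) if $h=r+1$, then $\sum_id_i(H,n^{-B})\le N_r$;*

*(b) if $r=m<h$, then $\sum_id_i(H,n^{-B})\le(p+1-h)+N^*$.*

*Proof.* Let $D$ be the right side of (5), and put $M=\lfloor D/(h-m+1)\rfloor+1$. The pairs $(R,H)$ form a compact manifold of dimension $D$, so the projections onto the subspaces $H$ have a $u$-net of size at most $Cu^{-D}$. If $H'$ is a net point within $u$ of $H$, then $d_i(H,u)\le d_i(H',2u\|W_i\|)$.

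There are at most $n^M$ ways to allocate a total count of $M$ to the clusters. By Lemma 2 and independence, the probability that $\sum_id_i(H,u)\ge M$ for some $H$ is at most
$$Cn^Mu^{M(h-m+1)-D}\le Cn^Mu.$$
Take $u=n^{-B}$, with $B$ exceeding the finitely many values of $M$. This proves (5).

For (a), apply (5) to $(R,H)$ and to $(R,R)$, and use $d_i(H,u)\le d_i(R,u)$. For (b), put $j=h-m-1$ and $x=(m-1)(p_c-m)-p_f$. Then (5) reads
$$\sum_id_i(H,n^{-B})\le(p+1-h)+\frac{x+j}{2+j}.$$
The fraction is less than one if $x<2$, and at most $x/2$ otherwise. ∎

Call $\mathcal E=\{i:d_i(R_m,n^{-B})\ge1\}$ the set of *exceptional* clusters at $\Psi$. By (5), $|\mathcal E|\le m(p_c-m)$.

**Lemma 4.** *For $m\le r\le p_c$,*
$$\sum_{i\in\mathcal E}L_i\ge-2N_r\log_+(1/\sigma)-C\log\{n(\Lambda+1/\kappa_r)\}.\tag{6}$$
*Moreover,*
$$\sum_{i\in\mathcal E}L_i+\log\det G\ge-2N^*\log_+(1/\sigma)-C\log(n\Lambda).\tag{7}$$

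*Proof.* Put $T=n(\Lambda+1/\kappa_r)$ and $\delta=T^{-B-5}$. For $i\in\mathcal E$, write $L_i$ as a sum over orthonormal eigenvectors $a$ of $V_i$. An eigenvector with eigenvalue $\nu$ contributes
$$\log\nu+(a^Te_i)^2/\nu\ge\log\{\nu+(a^Te_i)^2\}.$$
Call $(i,a)$ *critical* if $\nu+(a^Te_i)^2\le\delta^2$. The non-critical pairs contribute at least $-C\log T$ in total. A critical pair contributes at least $\log\nu\ge2\log\sigma$, and by (3) it satisfies $\|a^TZ_iR_r\|\le T\delta$.

Suppose that a subspace $S\subset\mathbb R^p$ satisfies $\|a^TX_iS\|\le2T\delta$ for $l$ critical pairs, and let $H=S+\operatorname{span}(\bar\beta)$. The component of $\bar\beta$ orthogonal to $S$ has norm at least one, so each of these pairs has
$$\|a^TW_iH\|\le2T\delta+\delta+2T\delta\|\beta\|\le n^{-B}/\sqrt m.$$
The vectors belonging to one cluster are orthonormal, and therefore
$$l\le\sum_id_i(H,n^{-B}).\tag{8}$$
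With $S=R_r$, Lemma 3(a) shows that there are at most $N_r$ critical pairs. This proves (6).

For (7), take $r=m$. Order the critical pairs so that $\nu_1\le\nu_2\le\cdots$, and let $x_1,x_2,\ldots$ be the corresponding vectors $X_i^Ta$. We claim that, for each index $l>N^*$, the $(l-N^*)$th largest singular value of $(x_1,\ldots,x_l)$ exceeds $\delta$.

If not, these $l$ vectors lie within $\delta$ of a subspace $U\subset\mathbb R^p$ with $\dim U\le l-N^*-1$. Then (8) applies to $S=R_m\oplus(R_m+U)^\perp$, with the complement taken in $\mathbb R^p$. The resulting $H$ has codimension at most $\dim U$. Lemma 3(b) gives $l\le\dim U+N^*\le l-1$, a contradiction.

Since $G\succeq\nu_l^{-1}\sum_{j\le l}x_jx_j^T$, the $(l-N^*)$th largest eigenvalue of $G$ is at least $\delta^2/\nu_l$. By (3), all eigenvalues of $G$ are at least $1/(n^2\kappa_1)$. Up to an error $C\log T$, the term $\log\det G$ thus cancels $\log\nu_l$ for every $l>N^*$. At most $N^*$ terms remain, each at least $2\log\sigma$. ∎

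### S3 The Remaining Clusters

For $r\ge m$, write $k=r-m+1$. Let $\mathcal A_{r,u}$ be the event that a cluster has size $m$, has $\|Z\|\le C_0$, and admits a unit vector $a$ with
$$a^TZR_{m-1}=0,\qquad\|a^TZR_r\|\le u,\qquad|a^Te|\ge\sigma_0/2.$$
Here $C_0$ is a sufficiently large constant. Since $e^TV^{-1}e\ge(a^Te)^2/(a^TVa)$, on this event
$$e^TV^{-1}e\ge\frac c{\kappa_m},\qquad\text{and}\qquad e^TV^{-1}e\ge\frac c{\kappa_mu^2+\kappa_{r+1}}\quad\text{if }r<p_c.\tag{9}$$
When $\sigma=0$, the second bound also holds for $r=p_c$, with $\kappa_{p_c+1}=0$.

**Lemma 5.** *(a) $P(\mathcal A_{r,u})\ge cu^k$ for all $\Psi$ and $0<u\le1$.*

*(b) Locally uniformly on the set $\{\sigma=0,\ \operatorname{rank}\Sigma=r\}$, we have $P(e_1^TV_1^{-1}e_1>x)\le Cx^{-k/2}$.*

*(c) On that set, $K$ is finite and continuous if $r\ge m+2$. It is infinite whenever $\sigma=0$ and $\operatorname{rank}\Sigma\le m+1$.*

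*(d) $K$ is bounded away from zero outside any neighborhood of $\Psi_0$.*

*Proof.* (a) Let $Z^-$ consist of the first $m-1$ rows of $Z$. For each $R_{m-1}$, $\det(Z^-R_{m-1})$ is a non-zero polynomial in the covariates. By compactness, $Z^-$ and $(Z^-R_{m-1})^{-1}$ are both bounded by a constant on a set of Lebesgue measure at least $c$, uniformly in $R_{m-1}$.

On this set, let $z^T$ be the last row of $Z$, and put $\tilde a^T=(-z^TR_{m-1}(Z^-R_{m-1})^{-1},1)$. Then $\|\tilde a\|\ge1$ and $\tilde a^TZR_{m-1}=0$. The map $z\mapsto\tilde a^TZR_r$ is linear, has bounded norm and rank at most $k$, and vanishes when $z$ equals the first row $z_1$. Among the vectors $z=z_1+(0,\zeta)$ with $\|\zeta\|\le1$, those with $\|\tilde a^TZR_r\|\le u$ therefore have volume at least $cu^k$. The density of $Z$ is bounded below on bounded sets. Finally, with $a=\tilde a/\|\tilde a\|$, the variable $a^Te$ is Gaussian given $X$, with variance at least $\sigma_0^2$. This proves (a).

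(b) The quadratic form is at most $\|\bar\beta\|^2\|W_1\|^2/\kappa_r$ divided by the squared smallest singular value of $Z_1R_r$. Apply Lemma 2.

(c) For $r\ge m$, Lemma 2 and (3) show that $|\log\det V_1|$ has exponential tails, locally uniformly. For $k\ge3$, (b) then makes $L_1$ locally uniformly integrable, which gives finiteness and continuity. For $k\le2$, (a) and (9) show that the quadratic form has infinite mean. For rank below $m$, the matrix $V_1$ is singular whenever $m_1=m$.

(d) If $K\to0$ along a sequence, then $X_1\beta\to X_1\beta_0$ and $V_1(\Psi)\to V_1(\Psi_0)$ in probability. By (C2), the means give $\beta\to\beta_0$ and an off-diagonal entry of $V_1$ gives $\Sigma\to\Sigma_0$. A diagonal entry then gives $\sigma\to\sigma_0$. ∎

Define
$$A_{n,m}=\tfrac12\bar mn\log n,\qquad A_{n,m+1}=\tfrac12\bar mn\log\log n,\qquad A_{n,r}=nK_r\quad(r\ge m+2).$$
For $p_c>m$ and large $n$, we have $h_n=\min_{m\le r<p_c}A_{n,r}/N_r$. Also put
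$$Q(\Psi)=\sum_{i\notin\mathcal E}L_i(\Psi)-\sum_{i=1}^nL_i(\Psi_0).$$

**Lemma 6.** *Fix $\varepsilon\in(0,1)$.*

*(a) $Q\ge cn\log\Lambda-Cn$, with constants not depending on $\varepsilon$.*

*(b) For some $c_\varepsilon>0$, $Q\ge c_\varepsilon n\log\Lambda$ whenever $\|\Psi-\Psi_0\|\ge\varepsilon$.*

*(c) For $m\le r<p_c$, $Q\ge2(1-\varepsilon)A_{n,r}$ whenever $\kappa_{r+1}\le e^{-\sqrt n}$.*

*Proof.* (a) Let $\eta_i\le1$ be the smallest singular value of $Z_iR_m$ divided by $\|W_i\|$. Lemma 2 gives $P(\eta_i\le u)\le Cu$, and $\eta_i\ge n^{-B-1}$ for $i\notin\mathcal E$. Integrating the upper bound in (4) gives, for $t\ge0$,
$$\sum_{i\notin\mathcal E}\{\log(1/\eta_i)-t\}_+\le Cne^{-t}+C\log^2n.\tag{10}$$
By (3),
$$\log\det V_i\ge m_i\log\kappa_m+\mathbb 1_{\{m_i=m\}}\log(\kappa_1/\kappa_m)+2m\log\eta_i.\tag{11}$$
With $n'=\sum_{i\notin\mathcal E}m_i=\bar mn\{1+o_p(1)\}$, it follows that
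$$Q\ge n'\log\kappa_m+cn\log(\kappa_1/\kappa_m)+\sum_{i\notin\mathcal E}e_i^TV_i^{-1}e_i-Cn.\tag{12}$$

By compactness of the unit sphere, the event $\{\|W_1\bar\beta\|\ge c\|\bar\beta\|,\ \|Z_1\|\le C\}$ has probability at least $c$, uniformly in $\beta$. Apply (4) to these events and to $\mathcal A_{m,1}$. Using (3) and (9), we obtain
$$\sum_{i\notin\mathcal E}e_i^TV_i^{-1}e_i\ge cn\left(1/\kappa_m+\|\beta\|^2/\kappa_1\right).\tag{13}$$
Part (a) follows from (12), (13) and the elementary bounds
$$n'\log\kappa_m+cn/\kappa_m\ge c'n|\log\kappa_m|-Cn,\qquad\log(1+\|\beta\|^2)\le\log(1+\kappa_1)+\|\beta\|^2/\kappa_1.$$

*Part (b), and part (c) for $r\ge m+2$.* By (a), it suffices to work on the compact set $\mathcal K=\{\Lambda\le\Lambda_0\}$ for a large constant $\Lambda_0$, where we include points with $\sigma=0$. Let $\bar L_i$ be $L_i$ truncated to $[-M,M]$. By (10) and (11), for any $\varepsilon'>0$ and all sufficiently large fixed $M$,
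$$\sum_{i\notin\mathcal E}L_i\ge\sum_{i=1}^n\bar L_i-\varepsilon'n\quad\text{on }\mathcal K\cap\{\sigma>0\}.$$

Fix $\Psi'\in\mathcal K$. Since $\kappa_m>0$ there, $V_1(\Psi')$ is almost surely non-singular, so $L_1$ is almost surely continuous at $\Psi'$. Its negative part is integrable by (11). Hence $\mathrm E\bar L_1(\Psi')\to\mathrm EL_1(\Psi_0)+2K(\Psi')$ as $M\to\infty$.

Apply bounded convergence and the law of large numbers to the infimum of $\bar L_i$ over a small neighborhood of $\Psi'$. For every real $t<K(\Psi')$, this gives a neighborhood on which $Q\ge2tn$ with probability tending to one. A finite cover of $\mathcal K\cap\{\|\Psi-\Psi_0\|\ge\varepsilon\}$, with Lemma 5(d), proves (b). On the compact set $\mathcal K\cap\{\kappa_{r+1}=0\}$ we have $K\ge K_r$. A finite cover of it contains $\mathcal K\cap\{\kappa_{r+1}\le e^{-\sqrt n}\}$ for large $n$, which proves (c) for $r\ge m+2$.

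*Part (c) for $r\in\{m,m+1\}$.* If $\kappa_m<1/n$, then (12) and (13) give $Q\ge cn^2$. Suppose that $\kappa_m\ge1/n$. By (4) and Lemma 5(a), for $C\log n\le j\le cn$ at least $j$ non-exceptional clusters lie in $\mathcal A_{r,u}$ with $u=C(j/n)^{1/k}$. By (9), the $j$th largest of their quadratic forms is at least $c(n/j)^{2/k}/\kappa_m$. Summing over $j$ gives
$$\sum_{i\notin\mathcal E}e_i^TV_i^{-1}e_i\ge\frac{cn\omega_n}{\kappa_m},\qquad\omega_n=\begin{cases}n/\log n,&r=m,\\ \log n,&r=m+1.\end{cases}\tag{14}$$
Insert this in (12) and minimize over $\kappa_m$. The result is $Q\ge n'\log\omega_n-Cn$, which proves (c). ∎

### S4 Construction of Poles

**Lemma 7.** *Let $m\le r<p_c$, let $\Sigma'$ have rank $r$, and let $\mathcal U$ be a neighborhood of $(\beta',\Sigma')$. There is a non-empty open set $\mathcal O$ of data for $N_r$ clusters of size $m$, and a continuous map from $\mathcal O$ to points $(\beta,\Sigma)\in\mathcal U$ with $\operatorname{rank}\Sigma=r$, with the following property. For each of these clusters, $Z_i\Sigma Z_i^T$ has rank $m-1$ and its range contains $e_i$.*

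*Proof.* Put $s=p_c-r$ and $g=r-m+2$, so that $g\le r$. Let $R$ be the range of $\Sigma'$. Let $E$ be an orthonormal basis of its complement in $\mathbb R^p$, whose first $s$ columns $E_1$ span its complement in $\mathbb R^{p_c}$. For $\Delta\in\mathbb R^{s\times r}$ and $\gamma\in\mathbb R^{s+p_f}$, set
$$\beta=\beta'+E\gamma,\qquad\Sigma=(R+E_1\Delta)(R^T\Sigma'R)(R+E_1\Delta)^T,\qquad\Phi(\Delta,\gamma)=(R+E_1\Delta,\ \bar\beta).$$
We seek $\Delta$, $\gamma$ and non-zero $a_i\in\mathbb R^m$ with
$$a_i^TW_i\Phi(\Delta,\gamma)=0,\qquad i=1,\ldots,N_r.\tag{15}$$

The columns of $\Phi_0=\Phi(0,0)$ and $E$ form a basis of $\mathbb R^{p+1}$. Given any $g$-dimensional subspace $J_i\subset\mathbb R^{r+1}$ and any $u_i\in\mathbb R^{s+p_f}$, we can therefore choose $W_i$ and $a_i\ne0$ with
$$\ker(W_i\Phi_0)=J_i,\qquad a_i^TW_i\Phi_0=0,\qquad a_i^TW_iE=u_i^T,$$
ignoring the intercept for now. Varying $a_i$ moves the left side of (15) through all of $J_i^\perp$. Let $\bar u_i$ denote the first $s$ entries of $u_i$. The derivative of the system (15) in $(\Delta,\gamma,a_1,\ldots,a_{N_r})$ is then surjective if the functionals
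$$(\Delta,\gamma)\mapsto\bar u_i^T\Delta x-x_0u_i^T\gamma\tag{16}$$
are linearly independent, as $i$ varies and $(x,x_0)$ runs through a basis of $J_i$.

To achieve this, take $u_i=(1,i,i^2,\ldots)^T$ and let each $J_i$ be a coordinate subspace. Assign coordinate $r+1$ to the first $j=\min(N_r,s+p_f)$ subspaces. Fill the remaining $gN_r-j$ places, one subspace after another, by cycling through the coordinates $1,\ldots,r$. No subspace receives a coordinate twice, because $g\le r$. Definition (1) gives $gN_r-j\le rs$, so none of the first $r$ coordinates is used more than $s$ times.

The functionals (16) now fall into groups acting on separate variables. At most $s$ act on each column of $\Delta$, and at most $s+p_f$ act on $\gamma$. Each group is independent by the Vandermonde determinant.

Independence survives small perturbations of $(u_i,J_i)$, so we may arrange two further properties.

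- Each $J_i$ contains a vector with $x_0\ne0$. Then $Z_iR$ has rank $m-1$.
- The first column of $W_i$ is non-zero. To see this, write the first coordinate vector as $\Phi_0\xi+E\zeta$. It suffices that $u_i^T\zeta\ne0$ when $\zeta\ne0$, or that $\xi\notin J_i$ when $\zeta=0$. Both conditions are generic.

Multiplying $W_i$ on the left by an invertible matrix, and adjusting $a_i$, now makes the first column a vector of ones and preserves the other properties. The implicit function theorem gives a continuous solution of (15) for all nearby data. For such data, $Z_i(R+E_1\Delta)$ has rank at least $m-1$, while $W_i\Phi(\Delta,\gamma)$ has rank at most $m-1$. This proves the lemma. ∎

To use Lemma 7, split the infinite sequence of clusters into consecutive blocks of length $N_r$. The set $\mathcal O$ has positive probability, so almost surely there is a first block $\mathcal I$ that lies in it. Let $(\beta^\dagger,\Sigma^\dagger)$ be the corresponding point, and put $V_i^\dagger=Z_i\Sigma^\dagger Z_i^T$.

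With probability tending to one, $\mathcal I\subset\{1,\ldots,n\}$. By independence, Lemma 2 and a countable union over blocks, $V_i^\dagger$ is almost surely non-singular for every $i\notin\mathcal I$. The clusters after $\mathcal I$ are independent copies of the first cluster and are independent of $(\beta^\dagger,\Sigma^\dagger)$. Uniformly in $t\ge1$ and $\sigma\le1$,
$$\begin{aligned}-2\ell(\beta^\dagger,t\Sigma^\dagger,\sigma)\le{}&-2N_r\log(1/\sigma)+\sum_im_i\log t\\&+\sum_{i\notin\mathcal I}\left\{\log\det(V_i^\dagger+\sigma^2I)+t^{-1}e_i^T(V_i^\dagger)^{-1}e_i\right\}+O_p(1).\end{aligned}\tag{17}$$

### S5 Proofs of the Theorems

*Proof of Theorem 1.* We have $-2\{\ell(\Psi)-\ell(\Psi_0)\}=Q+\sum_{i\in\mathcal E}L_i$. Lemma 6(a) and (6) with $r=m$ give
$$\ell(\Psi)\le N\log_+(1/\sigma)-cn\log\Lambda+Cn.\tag{18}$$
By (7), the same bound holds for $(\ell^*,N^*)$. These are the upper bounds.

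If the asserted order is zero, the choice $\Sigma=I$ gives a matching lower bound. Otherwise $p_c>m$, and (17) with $r=m$ and $t=1$ gives $\ell\ge N\log(1/\sigma)-O(1)$. At the same point,
$$G\preceq\sigma^{-2}\sum_{i\in\mathcal I}X_i^Ta_ia_i^TX_i+O(1)I,$$
where $a_i$ is a unit null vector of $V_i^\dagger$. The vectors $X_i^Ta_i$ are orthogonal to the range of $\Sigma^\dagger$, so they span at most $p-m$ dimensions. Hence $\ell^*\ge(N-p+m)\log(1/\sigma)-O(1)$, as required by (2). ∎

*Proof of Theorem 2.* Part (b) follows by letting $\sigma\downarrow0$ at the point $(\beta^\dagger,\Sigma^\dagger)$ just used.

For (a), note that $\tau\log\sigma\le-\tau\log_+(1/\sigma)+\tau\log\Lambda$. Fix $\varepsilon<\min(1,\sigma_0)$. By (6) and Lemma 6(b), whenever $\|\Psi-\Psi_0\|\ge\varepsilon$ the criterion exceeds its value at $\Psi_0$ by at most
$$-\tfrac12c_\varepsilon n\log\Lambda+C\log(n\Lambda)+o_p(n).$$
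With probability tending to one this is negative for all such $\Psi$. On the closed $\varepsilon$-ball the criterion is upper semicontinuous, so it attains its global maximum there. For $\ell^*$, use (7) together with $\log\det G(\Psi_0)=O_p(\log n)$. ∎

*Proof of Theorem 3.* Existence follows from (18) and continuity.

Given $\Psi$, let $r$ be the smallest integer in $[m,p_c]$ with $\kappa_{r+1}\le e^{-\sqrt n}$, where $\kappa_{p_c+1}=0$. Either $r=m$ or $\kappa_r>e^{-\sqrt n}$, so the last term in (6) has magnitude at most $C(\sqrt n+\log\Lambda)$.

Suppose that $r=p_c$. Then $N_r=0$, and Lemma 6(b) gives $\ell(\Psi)<\ell(\Psi_0)$ outside any fixed neighborhood of $\Psi_0$. Inside a small such neighborhood, the uniform law of large numbers gives $\ell(\Psi)\le\ell(\Psi_0)+o_p(n)$.

Suppose that $r<p_c$. Combine Lemma 6(a) and (c) with weights $\varepsilon$ and $1-\varepsilon$, and use $A_{n,r}\ge cn$. This gives
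$$\ell(\Psi)-\ell(\Psi_0)\le N_r\log(1/\sigma_n)-(1-C\varepsilon)A_{n,r},$$
with $C$ not depending on $\varepsilon$. Under the hypothesis of (a), the right side is negative for small $\varepsilon$ and large $n$. The two cases together prove (a).

For (b), choose $r$ with $h_n=A_{n,r}/N_r$ for all large $n$. We claim that, for every $\varepsilon>0$ and with probability tending to one,
$$\ell(\hat\Psi)-\ell(\Psi_0)\ge N_r\log(1/\sigma_n)-(1+\varepsilon)A_{n,r}.\tag{19}$$

If $r=m$ or $r=m+1$, apply Lemma 7 near any point of rank $r$. By Lemma 5(b) and truncation, $\sum_{i\notin\mathcal I}e_i^T(V_i^\dagger)^{-1}e_i$ is $O_p(n^2)$ or $O_p(n\log n)$, respectively. Taking $t=n$ or $t=\log n$ in (17), with $\sigma=\sigma_n$, proves (19).

If $r\ge m+2$, choose $(\beta',\Sigma')$ of rank $r'\le r$ with $K(\beta',\Sigma',0)<(1+\varepsilon/2)K_r$. By Lemma 5(c), $r'\ge m+2$, and the same inequality holds at all nearby points of rank $r'$. Apply (17) at rank $r'$ with $t=1$ and $\sigma=\sigma_n$, and recall that $N_{r'}\ge N_r$. In the log-determinants, bound $\sigma_n$ by a small constant. The law of large numbers, followed by monotone convergence as that constant decreases, proves (19).

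Under the hypothesis of (b), the right side of (19) is at least $cn$ for small $\varepsilon$. We showed above that parameters with $\kappa_{p_c}>e^{-\sqrt n}$ gain only $o_p(n)$. Hence $\hat\sigma^2\le\hat\kappa_{p_c}\le e^{-\sqrt n}$ with probability tending to one.

Finally, multiplying $(\hat\Sigma,\hat\sigma^2)$ by a factor greater than one respects the constraint, so optimality forces $\sum_ie_i^TV_i^{-1}e_i\le mn$ at $\hat\Psi$. By (13), $\hat\kappa_m\ge c$. If $p_c\le m+2$, then (14) with $r=p_c-1$ gives $\hat\kappa_m\ge c\omega_n\to\infty$. ∎
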